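# Domain Adaptation on Graphs and the Drift of Label Spectra: Sharp Bounds and a Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral domain adaptation assumes that a label function has nearly the same spectrum on a source graph and on a target graph. For matching graphs on $N$ samples of two $d$-dimensional manifolds, Vural's analysis bounds the geometric part of the change in the mean frequency of the labels by $O(N^{-1/d})$. We ask whether this rate extends from the mean to the whole spectrum, measured in the earth mover's distance. We show that it fails in every dimension, even for identical binary labels on grid graphs. For graphs that link consecutive samples of a curve, we determine the exact order. If the edge weights are uniform up to a relative error $\rho$, and at most a fraction $p$ of the edges join different classes, the worst-case distance is
$$\Theta\Big(\rho\, p\sqrt{\log(1/\rho)\,\log(e/p)}\Big)$$
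over a polynomial range of both parameters. The optimal rate on curves is therefore $N^{-1}\sqrt{\log N}$. This is smaller than the bound given by general operator perturbation theory. The upper bound uses a multiplier theorem of bilinear Hilbert transform type, and the lower bound uses a multiscale construction of labels and weights.

## 1. Introduction

In domain adaptation on graphs, labels are plentiful on a source graph and scarce on a target graph. Spectral methods learn how the energy of the label function is distributed over the frequencies of the source graph. They then look for a target label function with a similar distribution [1, 2]. It is thus important to know how accurately this distribution is preserved between two similar graphs.

Vural [1] analyzed graphs sampled from two manifolds. When the graphs have matching edges and boundedly many neighbors per node, their Laplacian eigenvalues differ by $O(N^{-1/d})$. If the Fourier coefficients of the two label functions are assumed to be close, their rates of variation are then close as well. This comparison is the step through which $N^{-1/d}$ enters the error bound of [1].

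The rate of variation is only the mean of the label spectrum. A natural improvement would drop the assumption on the coefficients and show that the entire spectrum of a common label function is preserved at the same rate. We determine how far this is possible.

Our main result gives matching upper and lower bounds for binary labels on path graphs, in terms of the weight mismatch and the smoothness of the labels. We then realize the lower bound in the manifold setting of [1], for every $d$. The examples follow the recommendations of [1]: the topologies are balanced, the edges are short, and no edge is weak.

Section 2 reviews earlier work. Section 3 states the bounds, Section 4 transfers them to manifolds, and Section 5 concludes. The main proof is in the appendices.

## 2. Related Work

Individual Fourier coefficients need not agree across graphs. For this reason, Pilancı and Vural [2] let the energy of the labels move between nearby frequencies. Yacoubou Djima and Yim [3] compare the power spectra of a unit-norm signal in the earth mover's distance and prove the bound $N\|L^t-L^s\|$. The dual problem is the stability of spectral filters [4, 5].

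The strongest earlier bounds that we know come from operator theory, where the problem goes back to Farforovskaya [6]. Aleksandrov and Peller [7, 8] proved that a perturbation of norm $\rho$ changes a Lipschitz function of a bounded self-adjoint operator by $O(\rho\log(1/\rho))$. They also gave an example of order $\rho\sqrt{\log(1/\rho)}$ [8]. That example allows arbitrary operators and vectors. In our lower bound, the source operator is the ordinary path Laplacian, only edge weights change, and the vector is binary. Our upper bound shows that their general estimate can be improved under these restrictions. To our knowledge, both sides of Theorem 1 are new.

We borrow several ideas. The treatment of a Lipschitz function one scale at a time follows [7], and Proposition 1 is a variant of the estimate there. We use the multiplier theorem of Muscalu, Tao and Thiele [9], which extends the work of Lacey and Thiele [10], and a standard Carleson measure argument [11]. The near disjointness of successive Riesz products, which underlies Lemma 4, is known from work of Wojciechowski, of Latała, and of Bonami, Latała, Nayar and Tkocz; see [12]. We round vectors to sets with Grothendieck's inequality, as in [13].

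## 3. Theoretical Analysis of Label Spectra

### 3.1. Overview of Label Spectra on Graphs

Let $L=D-W$ be the Laplacian of a weighted graph with $N$ nodes. Let $\lambda_k$ be its eigenvalues and $u_k$ its orthonormal eigenvectors. A function $f$ with $\|f\|^2=N$ has Fourier coefficients $\alpha_k=u_k^Tf$. Its *spectrum* is the probability measure that puts mass $\alpha_k^2/N$ at $\lambda_k$. This measure does not depend on the choice of eigenvectors, and its mean is $f^TLf/N$.

For two graphs on the same nodes, the *spectral drift* of $f$ is the earth mover's distance between its two spectra. By Kantorovich duality, it equals
$$\mathcal D=\frac1N\sup_{h\ 1\text{-Lipschitz}}\big|f^T\big(h(L^t)-h(L^s)\big)f\big| .$$
It is the least average distance by which energy must be moved in frequency to turn one spectrum into the other.

Suppose that corresponding eigenvalues differ by at most $\rho_{\max}$. The proof of [1, Lemma 1], applied to $h(\lambda)-h(0)$ in place of $\lambda$, gives
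$$\mathcal D\le \rho_{\max}+2\|L^t\|\,\|\alpha^s-\alpha^t\|/\sqrt N. \tag{1}$$
The question is whether $\mathcal D=O(\rho_{\max})$ holds without the second term.

### 3.2. Notation and Setting

A label function is *binary* if its values are $\pm1$. A *boundary edge* joins nodes with different labels. Let $\mathcal D^*(N,\rho,p)$ be the largest drift over

- pairs of paths on the nodes $1,\dots,N$ with all edge weights in $[1-\rho,1+\rho]$, and
- binary label functions with at most $pN$ boundary edges.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Section 4.

### 3.3. Bounds on the Spectral Drift

For comparison, we first record a bound that holds for every topology.

**Proposition 1.** *Suppose that $|W^t_{ij}-W^s_{ij}|\le\rho W^s_{ij}$ for all $i,j$, where $0<\rho\le1/4$. Let $\|L^s\|\le\Lambda$, $\|f\|^2=N$, and $f^TL^sf\le p\Lambda N$ with $0<p\le1$. Then*
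$$\mathcal D\le C\Lambda\,\rho p\log\frac1{\rho p}.$$

The main result is the following.

**Theorem 1.** *There is an absolute constant $\rho_0>0$ such that, whenever $N^{-3}\le\rho\le\rho_0$ and $\max(\rho,N^{-1/2})\le p\le1$,*
$$c\,\rho p\sqrt{\log\frac1\rho\,\log\frac ep}\ \le\ \mathcal D^*(N,\rho,p)\ \le\ C\,\rho p\sqrt{\log\frac1\rho\,\log\frac ep}.$$
*The lower bound is attained with source weights equal to $1$, target weights in $[1-\rho,1]$, and class sizes that differ by at most one.*

Both statements are proved in Appendix A.

In the setting of Theorem 1, the mean of the spectrum changes by $O(\rho p)$. The square root is therefore the exact cost of passing from the mean to the whole spectrum. With no smoothness assumption, that is, for $p=1$, the drift is $\Theta(\rho\sqrt{\log(1/\rho)})$, which improves the general bound by a factor $\sqrt{\log(1/\rho)}$.

Smoother labels drift less in absolute terms, but they can drift more relative to their rate of variation. When $p$ is a fixed power of $\rho$, the cost is a full logarithm and Proposition 1 is tight.

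## 4. Limits of the Rate on Data Manifolds

### 4.1. Problem Formulation

In [1], the source and target manifolds are images of a common parameter space under Lipschitz maps $g^s$ and $g^t$. The ratio of corresponding distances lies in $[1-A,1+A]$. An edge has weight $\phi(\|x_i-x_j\|)$, where $\phi$ is a fixed positive, nonincreasing, Lipschitz kernel.

We call an instance *matched* if

- the two graphs have the same edges,
- every node has $O(1)$ neighbors, and
- neighboring and corresponding samples are at parameter distance $O(N^{-1/d})$.

This is the case $\beta_i^s=\beta_i^t=1$ of [1], in which $\rho_{\max}=O(N^{-1/d})$. In this section, constants may depend on $d$, $A$, the kernel, the Lipschitz constants, and the implied constants above.

**Theorem 2.** *Let $N$ be large and $N^{-1/(2d)}\le p\le1$. Consider binary label functions with at most $pN$ boundary edges.*

*(i) Every matched instance has $\mathcal D\le CpN^{-1/d}\log N$. If $d=1$ and the graphs are paths, then*
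$$\mathcal D\le CpN^{-1}\sqrt{\log N\,\log(e/p)}.$$

*(ii) For every fixed $d\ge1$ and $0<A\le1/10$, and every large $N=n^d$, there are a matched pair of grid graphs and such a label function with*
$$\mathcal D\ge c\,pN^{-1/d}\sqrt{\log N\,\log(e/p)}.$$

*Proof of (i).* All edge weights are $\phi(0)(1+O(N^{-1/d}))$. Divide them by $\phi(0)$, and apply Proposition 1 or Theorem 1 with $\rho=CN^{-1/d}$. ∎

### 4.2. Proposed Construction

*Proof of (ii).* Apply Theorem 1 to the path with $n$ nodes, with $\rho=A/(2n)$. Let $w_u\in[1-\rho,1]$ be the resulting target weight of the edge $\{u,u+1\}$.

Take the parameter space $\mathbb R^d$, the kernel $\phi(r)=e^{-r}$, and the parameter samples $\{1/n,\dots,1\}^d$ in both domains. Let $g^s$ be the identity. Let $g^t$ stretch the first coordinate, with slope $1-n\log w_u\in[1,1+A]$ on $[u/n,(u+1)/n]$ and slope $1$ elsewhere.

Join samples at distance at most $1.2/n$. This gives the grid graph in both domains. All weights equal $e^{-1/n}$, except that the target edges in the first direction have weights $e^{-1/n}w_u$.

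Extend the labels of the path so that they depend only on the first coordinate. On such functions, the two grid Laplacians act as $e^{-1/n}$ times the two path Laplacians. The drift is therefore $e^{-1/n}$ times the drift on the path. There are at most $pn\cdot n^{d-1}=pN$ boundary edges. ∎

Taking $p=1$ shows that $\mathcal D/\rho_{\max}$ is unbounded in every dimension. In these examples the second term of (1) must dominate the first, however the eigenvectors are chosen.

For $d\ge2$, the two manifolds can even be identical. Let $g^t$ be the identity, keep the grid edges, and shift the $u$-th slice of target samples along the second axis by $y_u$. Choose $y_1=0$ and
$$(y_{u+1}-y_u)^2=(n^{-1}-\log w_u)^2-n^{-2},$$
taking each step toward zero when $y_u\neq0$. Then $|y_u|\le1/(2n)$, and the weights are the same as above.

## 5. Conclusion

The rate $N^{-1/d}$ of [1] does not extend from the rate of variation of a label function to its spectrum. For binary labels on paths sampled from curves, the exact replacement is $N^{-1}\sqrt{\log N}$, and Theorem 1 gives the dependence on the smoothness of the labels.

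For $d\ge2$, our bounds match when $p$ is a fixed power of $N$ below $1$. For $p=1$ they differ by a factor $\sqrt{\log N}$, and we leave this gap open. The lower bounds are worst-case statements about spectra. They do not address typical random samples or the classification error of arbitrary algorithms.

## References

[1] E. Vural. Domain adaptation on graphs by learning graph topologies: theoretical analysis and an algorithm. arXiv:1812.06944.

[2] M. Pilancı, E. Vural. Domain adaptation on graphs by learning aligned graph bases. arXiv:1803.05288.

[3] K. Yacoubou Djima, K. M. Yim. Power spectrum signatures of graphs. arXiv:2503.09660.

[4] R. Levie, E. Isufi, G. Kutyniok. On the transferability of spectral graph filters. arXiv:1901.10524.

[5] F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. arXiv:1905.04497.

[6] Yu. B. Farforovskaya. The connection of the Kantorovich–Rubinshtein metric for spectral resolutions of selfadjoint operators with functions of operators. Vestnik Leningrad. Univ., 1968.

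[7] A. B. Aleksandrov, V. V. Peller. Operator Hölder–Zygmund functions. Adv. Math. 224, 2010.

[8] A. B. Aleksandrov, V. V. Peller. Estimates of operator moduli of continuity. arXiv:1104.3553.

[9] C. Muscalu, T. Tao, C. Thiele. Multi-linear operators given by singular multipliers. J. Amer. Math. Soc. 15, 2002.

[10] M. Lacey, C. Thiele. On Calderón's conjecture. Ann. of Math. 149, 1999.

[11] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[12] A. Bonami, R. Latała, P. Nayar, T. Tkocz. Bounds on moments of weighted sums of finite Riesz products. arXiv:1805.10918.

[13] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. 35, 2006.

[14] R. A. DeVore, G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

## Appendix A. Proof of Theorem 1

Sections A.1 and A.2 prove the upper bounds, and Sections A.3 and A.4 prove the lower bound. The lemmas are proved in Appendix B.

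We write $\mathbb E$ for the mean over the circle $\mathbb R/2\pi\mathbb Z$, and $\|\cdot\|_1=\mathbb E|\cdot|$. We use the inequalities of Bernstein and Markov [14]:

- A trigonometric polynomial of degree at most $D$, possibly vector-valued, satisfies $\|P'\|_q\le D\|P\|_q$ for $q=1,\infty$.
- An algebraic polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ satisfies $|P'(t)|\le\min(D/\sqrt{1-t^2},D^2)$ there.

### A.1. Reduction to a first-order term

In the setting of Proposition 1, rescale so that $\Lambda=4$. Put $L=L^s$, $V=(L^t-L^s)/\rho$, and $L_t=L+tV$. Then
$$|x^TVy|\le\|L^{1/2}x\|\,\|L^{1/2}y\|.$$
For $|t|\le1/2$ we have $\frac12L\preceq L_t\preceq\frac32L$, so the spectrum of $L_t$ lies in $[0,6]$.

Let $\Pi_\lambda$ be the eigenprojections of $L_t$, and define
$$\mathcal B_t(F)=\sum_{\lambda,\mu}F(\lambda,\mu)\,f^T\Pi_\lambda V\Pi_\mu f .$$
For a polynomial $P$, let $P^{[1]}(\lambda,\mu)=(P(\lambda)-P(\mu))/(\lambda-\mu)$. Checking on monomials gives the Daleckii–Krein formula
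$$\frac d{dt}f^TP(L_t)f=\mathcal B_t(P^{[1]}).$$

**Lemma 1.** *(a) Let $\sigma\ge1$. If $F$ is smooth and*
$$|F|+\sigma^{-1}|\partial_\mu F|\le(1+\sigma|\lambda-\mu|)^{-1}\quad\text{on }[0,6]^2,$$
*then $|\mathcal B_t(F)|\le CpN$ for $|t|\le1/2$.*

*(b) Let $J=\lceil\log_2(1/\rho)\rceil$. For every $1$-Lipschitz $h$, there is a polynomial $P$ with $|P'|\le C$ and $|P''|\le C2^J$ on $[0,6]$ such that $|\mathcal B_0(P^{[1]})|\le CJpN$ and*
$$\big|f^T(h(L_\rho)-h(L))f-\rho\,\mathcal B_0(P^{[1]})\big|\le C\rho pN\log(e/p).$$

Proposition 1 follows from part (b).

### A.2. Bounding the first-order term on paths

By the triangle inequality, we may assume that the source weights are all $1$. Join each path to its mirror image by two edges of weight $1$, and extend $f$ by reflection. The drift is unchanged, because reflection-symmetric functions form an invariant subspace on which the Laplacian acts as before. We may therefore work on a cycle, whose length we again call $N$.

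Let $(\nabla f)_u=f_{u+1}-f_u$. Then $L=\nabla^T\nabla$ and $V=\nabla^T\mathrm{diag}(a)\nabla$, with $|a_u|\le1$. The function $g=\nabla f$ satisfies $|g|\le2$ and $\|g\|^2\le4pN$.

The Fourier mode of frequency $\theta$ has eigenvalue $\lambda(\theta)=2-2\cos\theta$. For a symbol $m$, let $T_m$ be the operator whose matrix in the Fourier basis is
$$m(\theta,\eta)\,\hat a(\theta-\eta),\qquad \hat a(\xi)=N^{-1}\sum_ua_ue^{-i\xi u}.$$
Since $\nabla$ commutes with $L$, we have $\mathcal B_0(F)=\langle g,T_mg\rangle$ for $m=F(\lambda(\theta),\lambda(\eta))$.

Fix a smooth even function $\chi$ that equals $1$ on $[-4,4]$ and is supported in $[-8,8]$. Put $\psi(s)=\chi(s/2)-\chi(s)$. Fix also a smooth real function $\varphi$, supported in $[-1,1]$, whose integer translates sum to $1$. For $1\le j\le J$ and $l\in\mathbb Z$, define
$$F_{jl}(\lambda,\mu)=\frac{\psi(2^j(\lambda-\mu))}{2^j(\lambda-\mu)}\,\varphi\big(2^j(\lambda+\mu)-l\big).$$
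Let $m_{jl}$ and $T_{jl}$ be the corresponding symbol and operator. As $F_{jl}$ is real and antisymmetric, $T_{jl}$ is skew-adjoint.

**Lemma 2.** $\displaystyle\sum_{j,l}\|T_{jl}g\|^2\le CpN\log(e/p)$, *uniformly in $J$.*

Take $P$ from Lemma 1(b), and multiply $P^{[1]}$ by the identity
$$1=\chi(2^J(\lambda-\mu))+\sum_{j,l}\psi(2^j(\lambda-\mu))\,\varphi(2^j(\lambda+\mu)-l),$$
which holds on $[0,4]^2$. The first term contributes $O(pN)$, by Lemma 1(a) with $\sigma=2^J$.

On the support of $F_{jl}$, both variables lie in
$$I_{jl}=\{\lambda\in[0,4]:|\lambda-l2^{-j-1}|\le9\cdot2^{-j}\}.$$
Let $q_{jl}=2^j(P-c_{jl})\mathbf 1_{I_{jl}}$, where $c_{jl}$ is any value of $P$ on $I_{jl}$. Then $\sum_lq_{jl}^2\le C$ for each $j$.

The $(j,l)$ piece of $P^{[1]}$ is $(q_{jl}(\lambda)-q_{jl}(\mu))F_{jl}$. By skew-adjointness, it contributes $2\,\mathrm{Re}\langle q_{jl}(L)g,T_{jl}g\rangle$. Cauchy–Schwarz and Lemma 2 now give
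$$|\mathcal B_0(P^{[1]})|\le CpN+C\sqrt{JpN}\,\sqrt{pN\log(e/p)} .$$
Together with Lemma 1(b) and $p\ge\rho$, this proves the upper bound in Theorem 1.

### A.3. Construction of vector-valued patterns

A *pattern of length $Q$* consists of a nonempty set $X\subseteq\{0,\dots,Q-1\}$, real unit vectors $v(x)$ for $x\in X$, and a $1$-Lipschitz function $z:\mathbb Z\to\mathbb R$. The vectors will become labels, and the increments of $z$ will become weight changes. Define
$$r(\omega,t)=\frac1{|X|}\Big\|\sum_{x\in X}v(x)e^{i(x\omega+tz(x))}\Big\|^2,\qquad r(\omega)=r(\omega,0),$$
$$Y(\omega)=-\partial_tr(\omega,0)=\frac1{|X|}\sum_{x,y\in X}\langle v(x),v(y)\rangle\,(z(x)-z(y))\sin((x-y)\omega).$$
Note that $\mathbb Er=1$. Let $G$ be the mean-zero primitive of $Y$. It is an even trigonometric polynomial of degree less than $Q$.

The *gain* of the pattern is $\gamma=\|G\|_1$. Integration by parts shows that $|\mathbb E[HY]|\le\gamma$ for every $1$-Lipschitz $H$ on the circle.

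The first construction obtains a large gain on a full interval.

**Lemma 3.** *For all sufficiently large $k$, there is a pattern on $X=\{0,\dots,m-1\}$, with $m=2^{12k}$, that has gain at least $c\sqrt k$ and satisfies $\mathbb E\sqrt r\le1/100$.*

The second shows that gains add, at the cost of a constant factor in density for each level.

**Lemma 4.** *There are absolute integers $b,k_0$ such that, for $k\ge k_0$ and $\ell\ge1$, there is a pattern of length $Q=(b\,2^{12k})^{2\ell}$ with $|X|=b^{-2\ell}Q$ and gain at least $c\,\ell\sqrt k$.*

### A.4. From patterns to binary labels

**Lemma 5.** *Consider a pattern of even length $Q\ge512$ and gain $\gamma\ge2$. Let $\rho\le Q^{-17}$ and $M=Q^3$. Give the source graph $\mathbb Z$ unit weights. There exist*

- *target weights in $[1-\rho,1]$ that equal $1$ outside $[0,Q^4]$, and*
- *a polynomial $h$ of degree at most $2Q^4$ that is $3$-Lipschitz on $[0,4]$,*

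*such that $T=h(L^t)-h(L^s)$ satisfies*
$$\sum_{x,y\in X}T_{Mx+\tau,\,My+\tau}\,\langle v(x),v(y)\rangle\ge\frac{\rho\gamma|X|}{32}\qquad\text{for all }1\le\tau\le M/2 .$$

*Choice of parameters.* Enlarge $k_0$ so that $b\le2^{k_0}$ and the gain in Lemma 4 is at least $2$. Set
$$\ell=\lceil c_1\log(e/p)\rceil,\qquad k=\Big\lfloor\frac{\log(1/\rho)}{1000\,\ell}\Big\rfloor .$$
Since $p\ge\rho$, small absolute choices of $c_1$ and $\rho_0$ ensure that $k\ge k_0$ and $b^{-2\ell}\ge cp$. The resulting pattern has
$$Q\le2^{26k\ell}\le\rho^{-1/48},\qquad Q^4\le N^{1/4},\qquad \gamma\ge c\sqrt{\log(1/\rho)\log(e/p)}.$$

*Repetition.* Place copies of the weights from Lemma 5 on the path, at the offsets $4Q^4i$ for $1\le i\le R$. Let $E$ be the set of nodes $4Q^4i+Mx+\tau$, where $x\in X$ and $1\le\tau\le M/2$. Thus $|E|=Rb^{-2\ell}Q^4/2$.

Take the largest $R$ for which $4Q^4(R+1)\le N/4$ and $2|E|+1\le pN$. Since $Q^4\le N^{1/4}$, $pN\ge N^{1/2}$, and $N\ge\rho_0^{-1/3}$ is large,
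$$|E|\ge c\min(b^{-2\ell},p)N\ge cpN .$$

Now let $T=h(L^t)-h(L^s)$ on this path. A column of $h(L)$ depends only on the graph within distance $\deg h$ of its node. Hence Lemma 5 applies to each copy separately.

Give the node with indices $(i,\tau,x)$ the unit vector $e_{i,\tau}\otimes v(x)$, where the $e_{i,\tau}$ are orthonormal. Calling these vectors $w_y$, we obtain
$$\sum_{y,y'\in E}T_{yy'}\langle w_y,w_{y'}\rangle\ge\rho\gamma|E|/32 .$$

*Rounding.* Grothendieck's inequality [13] bounds the left side by $2\max s^TTs'$, where $s,s'$ range over sign vectors on $E$. Splitting each sign vector into its positive and negative parts gives sets $S_1,S_2\subseteq E$ with $|\mathbf 1_{S_1}^TT\mathbf 1_{S_2}|\ge c\rho\gamma|E|$.

Write $q(S)=\mathbf 1_S^TT\mathbf 1_S$. Since $T$ is symmetric,
$$2\,\mathbf 1_{S_1}^TT\mathbf 1_{S_2}=q(S_1\cup S_2)+q(S_1\cap S_2)-q(S_1\setminus S_2)-q(S_2\setminus S_1).$$
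Some $S\subseteq E$ therefore has $|q(S)|\ge c\rho\gamma pN$.

Let $S'$ consist of the last $\lfloor N/2\rfloor-|S|$ nodes, and put $f=2\cdot\mathbf 1_{S\cup S'}-\mathbf 1$. The class sizes differ by at most one, and there are at most $2|E|+1\le pN$ boundary edges.

We have $T\mathbf 1=0$, and $T\mathbf 1_{S'}=0$ because $S'$ is farther than $\deg h$ from every changed edge. Hence $f^TTf=4q(S)$. Both spectra lie in $[0,4]$, where $h$ is $3$-Lipschitz, so $\mathcal D\ge c\rho p\gamma$. This proves Theorem 1. ∎

## Appendix B. Proofs of the Lemmas in Appendix A

### B.1. Proof of Lemma 1

(a) Give the Sobolev space $H^1[0,6]$ the squared norm $\sigma\int v^2+\sigma^{-1}\int (v')^2$. Point evaluations have squared norm at most $2$. So does each function $F(\lambda,\cdot)$, by assumption. Expanding in an orthonormal basis $(\beta_l)$ gives
$$F(\lambda,\mu)=\sum_l\alpha_l(\lambda)\beta_l(\mu),\qquad \sum_l\alpha_l^2\le2,\qquad\sum_l\beta_l^2\le2 .$$
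Since $L\preceq2L_t$,
$$|\mathcal B_t(F)|\le2\sum_l\|L_t^{1/2}\alpha_l(L_t)f\|\,\|L_t^{1/2}\beta_l(L_t)f\|\le4f^TL_tf\le24pN .$$

(b) For $j\ge0$, take a Jackson kernel of degree less than $2^j$ [14]. It is even and nonnegative, with mean $1$ and first absolute moment $O(2^{-j})$. Its convolution with $h(8\cos\omega)$ has the form $P_j(8\cos\omega)$, where $P_j$ is a polynomial of degree less than $2^j$. In particular, $P_0$ is constant. On $[0,6]$ we have
$$|P_j-h|\le C2^{-j},\qquad|P_j'|\le C,\qquad|P_j''|\le C2^j,$$
where the last bound uses Bernstein's inequality.

Thus $h_j=P_j-P_{j-1}$ satisfies $|h_j^{(s)}|\le C2^{j(s-1)}$ for $s=0,1,2$. It follows that
$$|h_j^{[1]}|+2^{-j}|\partial_\mu h_j^{[1]}|\le C\min\big(1,\,2^{-j}/|\lambda-\mu|\big).$$
By (a), the polynomial $\Phi_j(t)=f^Th_j(L_t)f$ satisfies $|\Phi_j'|\le CpN$ for $|t|\le1/2$. Its degree is less than $2^j$, so $|\Phi_j''|\le C2^jpN$ for $|t|\le1/4$.

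Take $P=P_J$. Then $|\mathcal B_0(P^{[1]})|=|\sum_{j\le J}\Phi_j'(0)|\le CJpN$.

Put $J'=J+\lceil\log_2(1/p)\rceil$. The error in (b) has three parts:

- The Taylor remainders for $j\le J$ total $O(\rho^22^JpN)$.
- The terms with $J<j\le J'$ total $O(\rho pN(J'-J))$.
- The function $h-P_{J'}$ contributes $O(2^{-J'}N)$.

Each is $O(\rho pN\log(e/p))$. ∎

### B.2. Proof of Lemma 2

Put $s_\pm=|\sin((\theta\pm\eta)/2)|$ and $s=\min(s_+,s_-)$. Then
$$|\lambda(\theta)-\lambda(\eta)|=4s_+s_-,\qquad |\sin\theta|,\,|\sin\eta|\le s_++s_- .$$
On the support of $m_{jl}$ we have $1\le2^js_+s_-\le4$. There, the derivatives of order $q\ge1$ of $2^j\lambda(\theta)$ and $2^j\lambda(\eta)$ are $O(s^{-q})$. The chain rule gives
$$|\partial^\alpha m_{jl}|\le C_\alpha s^{-|\alpha|}. \tag{2}$$
The supports of the $m_{jl}$ have bounded overlap.

Let $\zeta=\chi(s_-^2/s_+^2)$. Split $m_{jl}$ into a *reflected* part $m_{jl}(1-\zeta)$, on which $s=s_+$, and a *transmitted* part $m_{jl}\zeta$, on which $s_-\le3s_+$. Both parts satisfy (2).

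**Reflected part.** We use the following case of [9, Theorem 1.1].

> If $|\partial^\alpha\tilde m(\xi,\eta)|\le C_\alpha|\xi-\eta|^{-|\alpha|}$ on $\mathbb R^2$ for all $\alpha$ up to a fixed finite order, then the bilinear Fourier multiplier with symbol $\tilde m$ maps $L^2(\mathbb R)\times L^2(\mathbb R)$ to $L^1(\mathbb R)$. Its norm is bounded in terms of the constants $C_\alpha$.

Let $m$ be any sum of the reflected parts with signs $\pm1$. It is smooth and satisfies $|\partial^\alpha m|\le C_\alpha s_+^{-|\alpha|}$. We claim that $\|T_m\|\le C$.

Choose a smooth $\kappa$, supported in $(-3\pi/2,3\pi/2)$, whose $2\pi$-translates sum to $1$. The symbol
$$\tilde m(\xi,\eta)=m(-\xi,\eta)\,\kappa(\eta)\,\kappa(\eta-\xi)$$
satisfies the hypothesis of the quoted theorem.

Let $v,w$ be vectors on the cycle, with unitary Fourier coefficients $\hat v,\hat w$. For $x\in\mathbb R$, put
$$v_1(x)=\sum_\xi\overline{\hat v(-\xi)}e^{i\xi x},\qquad v_2(x)=\sum_\eta\hat w(\eta)e^{i\eta x},$$
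$$Z(x)=\sum_{\xi,\eta}\tilde m(\xi,\eta)\,\overline{\hat v(-\xi)}\,\hat w(\eta)\,e^{i(\xi+\eta)x}.$$
The sums run over $\frac{2\pi}N\mathbb Z\cap[-3\pi,3\pi]$. These three functions have period $N$. The mean squares of $v_1$ and $v_2$ are at most $4\|v\|^2$ and $4\|w\|^2$. The choice of $\kappa$ gives
$$\langle v,T_mw\rangle=N^{-1}\sum_{u=1}^Na_uZ(u).$$

Apply the quoted theorem to $v_1(x)e^{-\varepsilon^2x^2}$ and $v_2(x)e^{-\varepsilon^2x^2}$. Since $\tilde m$ has a Schwartz kernel, the output differs from $Z(x)e^{-2\varepsilon^2x^2}$ by a function whose $L^1$ norm stays bounded as $\varepsilon\to0$. Multiplying by $\varepsilon$ and taking the limit gives
$$N^{-1}\int_0^N|Z|\le C\|v\|\|w\|.$$

The frequencies of $Z$ lie in $[-6\pi,6\pi]$, so Bernstein's inequality yields
$$\sum_{u=1}^N|Z(u)|\le\int_0^N(|Z|+|Z'|)\le C\int_0^N|Z|.$$
This proves the claim. Averaging $\|T_mg\|^2$ over the signs bounds the sum of squares of the reflected parts by $C\|g\|^2\le CpN$.

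**Transmitted part.** On the support of $m_{jl}$, the quantity
$$s_+^2+s_-^2=1-\cos\theta\cos\eta$$
is at least $2^{1-j}$ and varies by $O(2^{-j})$. It is therefore constant up to a bounded factor. On the transmitted part, the same is true of $s_+$, and hence of $s_-\asymp2^{-j}/s_+$.

Each transmitted part thus has an integer $i\ge0$ such that $s_-\asymp2^{-i}$ on its support. Collect the parts with the same $i$ into a vector-valued symbol $\mathbf m_i$. By (2) and bounded overlap, $\|\partial^\alpha\mathbf m_i\|\le C_\alpha2^{i|\alpha|}$. We must bound $\sum_i\|T_{\mathbf m_i}g\|^2$.

In $T_{\mathbf m_i}$ we may replace $a$ by the function $a^{(i)}$ with Fourier coefficients $\tilde\psi(2^i|\sin(\xi/2)|)\hat a(\xi)$. Here $\tilde\psi\in C_c^\infty(0,\infty)$ is fixed and equals $1$ on a sufficiently large interval. Put
$$k_i(x)=2^{-i}(1+2^{-i}|x|)^{-2},\qquad x\in\mathbb Z.$$
In convolutions, functions on the cycle are extended periodically.

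For $\omega$ on the circle, let $\varphi_\omega(\eta)$ be the periodization of $\varphi(2^i(\eta-\omega))$. Let $g_\omega$ be $g$ filtered by $\varphi_\omega$. Then $T_{\mathbf m_i}g$ is a fixed multiple of $2^i\int T_{\mathbf m_i\varphi_\omega}g_\omega\,d\omega$. The integrand has frequencies within $C2^{-i}$ of $\omega$. Cauchy–Schwarz at each frequency gives
$$\|T_{\mathbf m_i}g\|^2\le C2^i\int\|T_{\mathbf m_i\varphi_\omega}g_\omega\|^2\,d\omega .$$

The symbol $\mathbf m_i\varphi_\omega$ is supported on a set of area $O(4^{-i})$. Integration by parts shows that its Fourier coefficients satisfy $\|\mathbf K(x,y)\|\le Ck_i(x)k_i(y)$. The operator equals $\sum_{x,y}\mathbf K(x,y)\,\mathsf S^x\,\mathrm{diag}(a^{(i)})\,\mathsf S^y$, where $\mathsf S$ is the shift. Therefore
$$\|T_{\mathbf m_i\varphi_\omega}g_\omega\|^2\le C\sum_u|a^{(i)}_u|^2\,(k_i*|g_\omega|^2)(u).$$
Parseval's identity in $\omega$ gives $2^i\int|g_\omega|^2d\omega\le Ck_i*g^2$ pointwise. Since $k_i*k_i\le Ck_i$, we obtain
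$$\sum_i\|T_{\mathbf m_i}g\|^2\le C\sum_{i,u}|a^{(i)}_u|^2\,(k_i*g^2)(u). \tag{3}$$

Give the pair $(i,u)$ the mass $|a^{(i)}_u|^2$. The total mass is at most $CN$, by Parseval's identity.

For an arc $I$, the pairs with $u\in I$ and $2^i\le|I|$ have mass at most $C|I|$. To see this, split $a$ into its restriction to the tripled arc and the remainder. Parseval's identity handles the first part. The remainder contributes $O(2^i/|I|)$ to $a^{(i)}_u$, because the filter kernel is bounded by $Ck_i$.

If $(k_i*g^2)(u)>t$, then the Hardy–Littlewood maximal function of $g^2$ exceeds $ct$ at every point within $2^i$ of $u$. The set where it exceeds $ct$ has at most $C\min(N,pN/t)$ points, by the weak type $(1,1)$ inequality. Apply the mass bound to its component arcs, or use the total mass if it is the whole cycle. The pairs with $(k_i*g^2)(u)>t$ then have mass at most $C\min(N,pN/t)$.

Finally, $|g|\le2$ implies $k_i*g^2\le C$. The right side of (3) is therefore at most
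$$C\int_0^C\min(N,pN/t)\,dt\le CpN\log(e/p).\qquad∎$$

### B.3. Proof of Lemma 3

The vector
$$v_0(\omega)=(\cos\omega,\ \sin\omega\cos\omega,\ \sin^2\omega)$$
has unit length. Its first coordinate has frequencies $\pm1$, and the others have frequencies in $\{0,\pm2\}$.

Let $\nu_j=\pi8^{-j}$, and define $v(x)=\bigotimes_{j=1}^kv_0(\nu_jx)$ for $x\in\mathbb Z$. Then $v(x)=\sum_\xi c_\xi e^{i\xi x}$ with $\|c_\xi\|\le1$. The sum runs over the $5^k$ numbers $\xi=\sum_j\epsilon_j\nu_j$ with integer digits $|\epsilon_j|\le2$.

On these frequencies, define
$$H(\xi)=\sum_{j:\,|\epsilon_j|=1}\epsilon_j\nu_j .$$
If two digit sequences first differ at $j$, their frequencies differ by at least $3\nu_j/7$, and their values of $H$ differ by at most $16\nu_j/7$. Set $H(\pm\pi)=0$ and interpolate linearly. This gives an odd $6$-Lipschitz function on the circle.

Let $\mathcal H$ be the Fourier multiplier $iH$ on $\mathbb Z$. Then $\mathcal Hv$ is the sum over $j$ of $\nu_j$ times the tensor whose $j$-th factor is replaced by $(-\sin\nu_jx,0,0)$. All other factors have unit length, so
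$$-2\langle v(x),\mathcal Hv(x)\rangle=\sum_j\nu_j\sin(2\nu_jx)=U(x-1)-U(x),$$
where
$$U(x)=\sum_j\frac{\nu_j}{2\sin\nu_j}\cos(\nu_j(2x+1)).$$

The function $U$ has period $8^k$, mean zero, and mean square at least $k/8$. Four of the frequencies $\pm2\nu_j$ sum to zero modulo $2\pi$ only if they cancel in pairs. Hence the fourth moment of $U$ is at most three times the square of its second moment. By Hölder's inequality, the mean of $|U|$ is at least $\sqrt{k/24}$.

Define $z(0)=0$ and
$$z(x+1)-z(x)=\tfrac12\big(\operatorname{sgn}U(x)-\overline{\operatorname{sgn}U}\big),$$
where the bar denotes the mean over a period. Then $z$ is $1$-Lipschitz and $8^k$-periodic, with $|z|\le8^k$.

The kernel of $\mathcal H$ is $x\mapsto-\mathbb E[H(\omega)\sin x\omega]$. The definition of $Y$ therefore gives
$$\mathbb E[HY]=-\frac2m\sum_{x\in X}z(x)\,\langle v(x),\mathcal H(\mathbf 1_Xv)(x)\rangle .$$
We have $|\widehat{\mathbf 1_X}(\omega)|\le\pi/|\omega|$ on $[-\pi,\pi]$. Since $H$ is $6$-Lipschitz, Parseval's identity applied to each $\xi$ gives
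$$\|\mathcal H(\mathbf 1_Xv)-\mathbf 1_X\mathcal Hv\|_{\ell^2}\le6\pi5^k.$$
The period $8^k$ divides $m$, so summation by parts yields
$$\mathbb E[HY]=\tfrac12\,\overline{|U|}+O(8^k5^km^{-1/2})\ge\tfrac12\sqrt{k/24}-o(1).$$
The gain is at least one sixth of this quantity.

Finally, the $L^1$ bound for the Dirichlet kernel gives $\mathbb E\sqrt r\le C5^km^{-1/2}\log m$, which tends to $0$. ∎

### B.4. Proof of Lemma 4

Let $b\ge4\pi$, let $\nu$ be a positive integer, and let $P$ be a trigonometric polynomial of degree at most $\nu/b$. We need two estimates.

First, if $P$ takes values in a Hilbert space and $w\ge0$ is continuous, then
$$\tfrac12\,\mathbb E\|P\|\,\mathbb Ew\ \le\ \mathbb E\big[\|P(\omega)\|\,w(\nu\omega)\big]\ \le\ 2\,\mathbb E\|P\|\,\mathbb Ew. \tag{4}$$
Indeed, replace $\|P\|$ by its average on each of $\nu$ equal arcs. This changes the middle term by at most $(2\pi/\nu)\,\mathbb E\|P'\|\,\mathbb Ew$, and Bernstein's inequality gives (4). See also [12, Lemma 13].

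Second, if $P$ is scalar, $w$ is a mean-zero trigonometric polynomial, and $H$ is $1$-Lipschitz, then
$$\big|\mathbb E[H(\omega)P(\omega)w(\nu\omega)]\big|\le\frac{2\pi}\nu\|P\|_1\|w\|_1. \tag{5}$$
Indeed, the $s$-th mean-zero primitive $w_s$ of $w$ satisfies $\|w_s\|_\infty\le\pi^s\|w\|_1$. The series
$$\sum_{s\ge0}(-1)^s\nu^{-s-1}P^{(s)}(\omega)\,w_{s+1}(\nu\omega)$$
is a periodic primitive of $P(\omega)w(\nu\omega)$. By Bernstein's inequality, its $L^1$ norm is at most the right side of (5).

*The pattern.* Let $v,z,r,G,\gamma$ belong to the pattern of Lemma 3. Put $n_j=(bm)^{j-1}$ for $1\le j\le2\ell$. The new set consists of the integers $x=\sum_jx_jn_j$ with $0\le x_j<m$. Define
$$v^*(x)=\bigotimes_jv(x_j),\qquad z^*(x)=\frac12\sum_{j\text{ even}}n_jz(x_j).$$
We have
$$(m-1)\sum_{i<j}n_i\le n_j/b. \tag{6}$$
Considering the highest digit at which two points differ shows that $z^*$ is $1$-Lipschitz. Extend it to $\mathbb Z$ with the same constant.

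Write $r_j=r(n_j\omega)$, $G_j=G(n_j\omega)$, and $R_j=r_1\cdots r_j$. By (6), $R_{j-1}$ has degree at most $n_j/b$. Hence $\mathbb ER_j=1$ by induction.

The function $r(\omega,t)$ of the new pattern factors over the digits. Differentiating in $t$ gives
$$2Y^*=\sum_{j\text{ even}}y_j,\qquad y_j=G_j'\prod_{i\ne j}r_i .$$

*An approximate primitive.* Put $d_j=R_{j-1}G_j$. Then
$$y_j-d_j'=-R_{j-1}'G_j+\sum_{l>j}P_{jl}\,(r_l-1),\qquad P_{jl}=R_{j-1}G_j'\prod_{j<i<l}r_i .$$
Bernstein's inequality and (4) give
$$\|R_{j-1}'\|_1\le n_j/b,\qquad \|P_{jl}\|_1\le2^{l-j}n_jm\gamma.$$
By (5) and (6), every $1$-Lipschitz $H$ therefore satisfies
$$|\mathbb E[H(y_j-d_j')]|\le\frac{C\gamma}b+Cm\gamma\sum_{l>j}\Big(\frac2{bm}\Big)^{l-j}\le\frac{C\gamma}b. \tag{7}$$

*Near disjointness.* By (4), $\|d_j\|_1\ge\gamma/2$. For $i<j$,
$$\sqrt{|d_id_j|}\le\gamma\,R_{i-1}\,\frac{|G_i|/\gamma+r_i}2\,\Big(\prod_{i<l<j}\sqrt{r_l}\Big)\sqrt{|G_j|/\gamma}.$$
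The function $\sqrt r$ is the norm of a vector-valued trigonometric polynomial of degree less than $m$. A product of such norms is the norm of a tensor product. We may thus apply (4) repeatedly to each of the two terms, starting with the last factor. This gives
$$\mathbb E\sqrt{|d_id_j|}\le4\gamma\,(2\,\mathbb E\sqrt r)^{j-i-1}\le4\gamma\,50^{-(j-i-1)} .$$

Let $D=\sum_{j\text{ even}}d_j$. Comparing the largest summand with the others gives the pointwise bound
$$|D|\ge\sum_j|d_j|-2\sum_{i<j}\sqrt{|d_id_j|},$$
where all indices are even. As $j-i\ge2$, it follows that $\|D\|_1\ge\ell\gamma/4$.

We have $\mathbb ED=0$. Choose $H$ with $H'=-\frac12(\operatorname{sgn}D-\mathbb E\operatorname{sgn}D)$. By (7),
$$2\,\mathbb E[HY^*]\ge\tfrac12\|D\|_1-C\ell\gamma/b\ge\ell\gamma/16$$
when $b$ is a large enough absolute constant. The new gain is therefore at least $\ell\gamma/32\ge c\,\ell\sqrt k$. ∎

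### B.5. Proof of Lemma 5

*A first-order formula.* Let $L_t=\nabla^T\mathrm{diag}(1+ta)\nabla$ on $\mathbb Z$, where $a$ and $f$ are finitely supported, and put $g=\nabla f$. Suppose that
$$h(2-2\cos\theta)=\sin\theta\,K(\theta)$$
for an odd trigonometric polynomial $K$. We claim that
$$\frac d{dt}\Big|_{0}f^Th(L_t)f=\frac12\sum_{u,e,e'}a_u\,g_eg_{e'}\,\mathbb E\Big[K(\theta)\sin\big((|e-u|+|e'-u|)\theta\big)\Big]. \tag{8}$$

For $\lambda=2-\zeta-\zeta^{-1}$ with $0<|\zeta|<1$, the resolvent $(L_0-\lambda)^{-1}$ is convolution with $\zeta^{|x|}/(\zeta^{-1}-\zeta)$. Differentiate the Cauchy integral for $h(L_t)$. With $s=|e-u|+|e'-u|$, the coefficient of $a_ug_eg_{e'}$ is
$$\frac1{2\pi i}\oint\frac{h(\lambda)\zeta^s}{(\zeta^{-1}-\zeta)^2}\,d\lambda=-\frac1{2\pi i}\oint\frac{h(\lambda)\zeta^s}{\zeta^{-1}-\zeta}\,\frac{d\zeta}\zeta ,$$
with both contours counterclockwise. Since $h(0)=h(4)=0$, the second contour can be moved to $|\zeta|=1$. The integral then equals $\frac12\mathbb E[K\sin s\theta]$, which proves (8).

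For vector-valued $f$, we sum over the coordinates. This replaces $g_eg_{e'}$ by an inner product.

*Choice of weights and test function.* Write $z$ as a difference of two nonincreasing $1$-Lipschitz functions. As $G$ is linear in $z$, one of them has gain $\gamma_1\ge\gamma/2\ge1$. Replace $z$ by that function, and update $Y$ and $G$.

For $0\le x<Q$, put
$$a_u=z(x+1)-z(x)\quad\text{if }Mx+M/2<u<M(x+1),$$
and put $a_u=0$ elsewhere. Then $-1\le a\le0$, and $a$ consists of $Q$ constant runs of length $M'=M/2-1$. The target weights are $1+\rho a_u$.

The de la Vallée Poussin kernel $\mathcal V$ of degree less than $2Q$ reproduces $G$ and satisfies $\|\mathcal V\|_1\le3$ [14]. Let $H$ be the odd trigonometric polynomial with
$$H'=-(\mathcal V*\operatorname{sgn}G-\mathbb E\operatorname{sgn}G).$$
Then $|H'|\le4$, $|H|\le2\pi$, and $\mathbb E[HY]=\gamma_1$. Take
$$K(\theta)=M^{-1}\sin^2\theta\,H(M\theta).$$
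The corresponding polynomial $h$ has degree at most $2Q^4$. On $[0,4]$ it satisfies $|h|\le1$ and $|h'|\le2+3\pi/M\le3$.

*The derivative.* Fix $\tau$. Put $f(Mx+\tau)=v(x)$ for $x\in X$, and $f=0$ elsewhere. Then $g$ equals $v(x)$ at $Mx+\tau-1$ and $-v(x)$ at $Mx+\tau$. None of these edges lies in a run of $a$.

First consider the terms of (8) with $u$ between $e$ and $e'$. Before multiplication by $K/2$ and averaging, they sum to
$$M'|X|\,(2-2\cos\theta)\,Y(M\theta).$$
The polynomial $\sin^2\theta\,(2-2\cos\theta)$ has mean $1$ and degree $3<M$. These terms therefore contribute exactly $M'|X|\gamma_1/(2M)$.

In every other term, $|e-u|+|e'-u|=\pm(2u-e-e')$. For fixed $e,e'$, the sum over one run of $a$ is then bounded by $1/|\sin\theta|$, by the geometric series formula. These terms contribute at most
$$\tfrac12(2|X|)^2\,Q\,\frac{2\pi}M\le\frac{4\pi|X|}Q$$
in absolute value. Hence $\Phi(t)=f^Th(L_t)f$ satisfies $\Phi'(0)\ge\gamma_1|X|/8$.

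*The remainder.* For $0\le t\le1$, the spectrum of $L_t$ lies in $[0,4]$, so $|\Phi(t)|\le|X|$. The function $\Phi$ is a polynomial of degree at most $2Q^4$. Two applications of Markov's inequality give $|\Phi''|\le64Q^{16}|X|$ on $[0,1]$.

Since $\rho\le Q^{-17}$ and $Q\ge512$,
$$\Phi(\rho)-\Phi(0)\ge\rho|X|\Big(\frac{\gamma_1}8-\frac{32}Q\Big)\ge\frac{\rho\gamma_1|X|}{16}\ge\frac{\rho\gamma|X|}{32}.$$
The left side is the sum in the statement of the lemma. ∎
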